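# Retroactive Interference with Generic Smooth Valences Produces Exact Power-Law Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the retroactive interference model of Georgiou, Katkov and Tsodyks, a new memory erases every stored memory that it exceeds in all of $n$ valences. With independent valences, retention decays as $1/t$ up to logarithms, whereas measured exponents are typically well below one. We keep the erasure rule and let the valences be functions of the item. Suppose that items are drawn independently from a positive continuous density on a compact $d$-dimensional manifold without boundary, with $d\ge n\ge2$. For an open dense set of smooth valence functions, we prove that
$$R(t)\sim C_*t^{-\alpha},\qquad \alpha=\frac{d-n+1}{d+n-1}.$$
In this setting, independent valences are an unstable exception. If $d<n$, generically a positive fraction of memories is never forgotten. The upper bound does not need smoothness. For any bounded item distribution with correlation exponent $d>n-1$ and any bounded measurable valences, a Gaussian linear perturbation makes the expected retention $O(t^{-\alpha})$. In the smooth case with $d\ge n$, we also prove that after almost every linear perturbation, old memories are erased by similar items, at a distance of order $t^{-1/(d+n-1)}$.

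## Introduction

The time course of forgetting is summarized by the retention function $R(t)$, the probability that a memory is still available at age $t$. Many measurements are well described by
$$R(t)\propto t^{-\alpha},\tag{1}$$
with exponents well below one [2, 3]. The corresponding forgetting rate,
$$F(t)=1-\frac{R(t+1)}{R(t)}\approx\frac{\alpha}{t},\tag{2}$$
decreases with age. A theory of forgetting should explain both why the curve is a power law and what sets its exponent.

Most explanations rely on variability between memories. Kahana and Adler [4] obtain a $1/t$ tail from passive decay at random rates. More generally, an average of exponential curves has a power-law tail when the distribution of rates behaves like a power near zero [5]. A recent theory of interference in semantic memory systems uses a hypothesis of the same kind [6]. In these accounts the exponent of forgetting is inherited from an exponent that has been assumed.

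Georgiou, Katkov and Tsodyks [1] proposed a mechanism that needs no such hypothesis. Each memory carries $n$ measures of importance, called valences, and is erased by the first later memory that exceeds it in all of them. For independent valences they found
$$R_n(t)\sim\frac{\log^{n-1}t}{(n-1)!\,t},\tag{3}$$
and the exact curve for $n=5$ matched their recognition data. However, (3) is not a pure power law, and its asymptotic exponent is one for every $n$. Exponents below one appear only as transients. Alon, Elboim and Sly [7] later analyzed a one-dimensional variant in which only the weakest memory can be erased. There a fraction $1/e$ of all memories is kept.

Mathematically, $(t+1)R(t)$ is the expected number of Pareto maxima among $t+1$ random vectors, and (3) goes back to [8]. Other rates are known when the distribution of the vectors is prescribed. Uniform distributions on convex planar regions, polytopes and simplices are treated in [9, 10, 11], and bounded densities under a smooth front in [12, 13]. The Dirichlet family studied in [14] produces any exponent between zero and one, according to how its density behaves at the front. Thus dependent valences can be designed to give (1). These results do not say which exponent, if any, appears when nothing is designed.

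Here we answer this question. The valences of an item are presumably determined by what the item is, so we take them to be functions of its features. For generic smooth functions on a compact feature space without boundary, of dimension $d\ge n$, the unchanged rule of [1] gives an exact power law. Its exponent depends only on $d$ and $n$. We then show that the same exponent bounds retention for arbitrary bounded valence functions under a random linear perturbation. Both results rest on one inequality, which controls the number of long-lived memories by the Fourier transform of the valence distribution.

We borrow several ideas. The description of smooth Pareto sets through critical points of weighted sums is due to Smale and Wan [15, 16]. Averaging Fourier energy over linear maps is the method of Kaufman [17] and of Peres and Schlag [18]. Random linear perturbations are used to bound the number of Pareto optima of discrete problems in smoothed analysis [19]. Our local volume computation is of the kind found in [11, 13, 14]. To our knowledge, the Fourier inequality and the three theorems below are new.

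## The Model

An item is a feature vector $x\in\mathbb R^D$, and its valences are $v(x)=(v_1(x),\dots,v_n(x))$, with $n\ge2$. At each time step one item is drawn independently from a distribution $\mu$ and stored. We write $z'\succ z$ if $z'_i>z_i$ for all $i$, and we say that $x'$ *dominates* $x$ if $v(x')\succ v(x)$. A new item erases all stored items that it dominates.

Let $\nu$ be the distribution of $v(x)$. A memory with valences $z$ is erased at each step with probability $U(z)$, its *hazard*, so that
$$U(z)=\nu\{z':z'\succ z\},\qquad R(t)=\int(1-U)^t\,d\nu.\tag{4}$$
Let $N(T)$ be the number of memories in store after $T$ acquisitions. Its mean is $\sum_{t<T}R(t)$. Throughout,
$$k=n-1,\qquad m=d-k,\qquad \alpha=\frac{d-k}{d+k}.\tag{5}$$

We first give a heuristic for this exponent. When the features fill a smooth $d$-dimensional space, the valences will typically peak at different places. The undominated items then form a $k$-dimensional set, along which one valence is traded against another. Moving a distance $r$ away from this set, in one of the $m$ remaining directions, costs about $r^2$ in valence. The items that dominate the displaced item fill a region of extent $r$ in $m$ directions and $r^2$ in $k$ directions. Its hazard is therefore about $r^{d+k}$. The survivors at age $t$ are the items with $r\lesssim t^{-1/(d+k)}$, and they make up a fraction $r^m\approx t^{-\alpha}$.

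This picture fails at singular points of the undominated set, which even generic maps can have. A priori, their neighborhoods could hold most of the long-lived memories. The first theorem shows that they do not, in any dimension. It applies to *regular* maps, which are defined by two explicit nondegeneracy conditions in Methods.

**Theorem 1.** *Let $M\subset\mathbb R^D$ be a compact smooth manifold of dimension $d\ge1$ without boundary, and let $\mu$ have a positive continuous density on $M$. The regular maps are open among the smooth maps $M\to\mathbb R^n$ in the $C^2$ topology. For every smooth $f$, the map $f(x)+Ax$ is regular for almost every $n\times D$ matrix $A$. For every regular $v$ the following hold.*

*(a) If $d\ge n$, there is a constant $0<C_*<\infty$, given by (17), such that*
$$R(t)\sim C_*t^{-\alpha},\qquad F(t)\sim\frac\alpha t,\qquad \frac{N(T)}{T^{1-\alpha}}\to\frac{C_*}{1-\alpha}\ \text{ in }L^1.\tag{6}$$

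*(b) If $d<n$, then $\lim_{t\to\infty}R(t)>0$.*

The density and the shape of the valence functions affect only the prefactor. For $n=5$ and $d=5,6,7,8$, the exponents are $1/9$, $1/5$, $3/11$ and $1/3$. The number of stored memories grows as a power of time, rather than as the $\log^nT$ of [1].

Two examples relate Theorem 1 to the original model.

*Independence is unstable.* Let $x$ be uniform on the torus $(S^1)^n\subset\mathbb R^{2n}$, with angles $\theta_i$, and put $f_i=\cos\theta_i$. These valences are independent, so the retention curve is exactly $R_n$. Now add cross-talk, $v=f+Ax$. For each fixed $t$, $R(t)\to R_n(t)$ as $A\to0$. Yet for almost every $A$, however small, the asymptotic exponent is $1/(2n-1)$ instead of one.

*Independence is the limit of many features.* Let $x$ be uniform on the sphere $S^d$, with $d\ge n$, and put $v_i=x_i$. This map is regular, so (6) holds. As $d\to\infty$, the variables $\sqrt d\,v_i$ become independent Gaussians. Hence $R(t)\to R_n(t)$ for each fixed $t$, and also $\alpha\to1$.

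Real items need not fill a manifold, and importance need not vary smoothly, or even continuously, between them. The second theorem covers this case.

**Theorem 2.** *Let $\mu$ be a distribution on the unit ball of $\mathbb R^D$. Suppose that, for some real $d>n-1$, two independent items satisfy*
$$\mathbb P(|X-X'|\le r)\le Kr^d\quad\text{for all }r>0.\tag{7}$$
*Let $f$ be any measurable map into $[-1,1]^n$. Put $v(x)=f(x)+\sigma Ax$, where $\sigma>0$ and $A$ has independent standard Gaussian entries. Then, for all $t\ge1$,*
$$\frac1{t+1}\le R(t),\qquad \mathbb E_A R(t)\le Ct^{-\alpha},\tag{8}$$
*where $C$ depends only on $n,d,D,K,\sigma$. Almost surely, $R(t)=O(t^{-\alpha}\log^2t)$. For every integer $d\ge n$, the exponent $\alpha$ cannot be improved.*

We call $d$ in (7) a correlation exponent of $\mu$. The matrix $A$ is drawn once and is shared by all items. After this arbitrarily weak perturbation, retention lies between two power laws, however irregular $f$ is. In terms of the exponent, smooth valences give the slowest forgetting that the dimension allows.

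## Predictions for Experiment

We report no new data. The two examples show that a fit of $R_n$ over a fixed range of lags is compatible with Theorem 1. Such a fit therefore cannot determine the asymptotic exponent. The authors of [1] asked for experiments that could separate mechanisms with similar retention curves. The present model gives a prediction of this kind, concerning *which* item erases a memory.

Let $\mathcal P\subset M$ be the set of items that no item dominates, and put $\beta=1/(d+n-1)$.

**Theorem 3.** *Let $M$ and $\mu$ be as in Theorem 1, with $d\ge n$, and let $f$ be smooth. For almost every $A$, the following holds for $v=f+Ax$. The set $\mathcal P$ has Hausdorff dimension at most $n-1$. Condition a memory $X$ on having survived $t$ steps, and let $X^*$ be the item that eventually erases it. As $t\to\infty$, the variables $t^\beta\operatorname{dist}(X,\mathcal P)$ are tight, and $t^\beta|X-X^*|$ converges in distribution to a finite, strictly positive random variable.*

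The erasure rule makes no reference to similarity. Nevertheless, an old memory is erased by an item that resembles it, and the required resemblance grows with age. That similar material interferes more is a classical observation [20]. Here it is a consequence of the model, with a definite rate. The two exponents determine both dimensions:
$$n-1=\frac{1-\alpha}{2\beta},\qquad d=\frac{1+\alpha}{2\beta}.\tag{9}$$
With stimuli drawn from a parametrized family, one could manipulate the similarity of later items to an earlier one and estimate $\beta$. Under purely passive decay, this manipulation would have no effect.

## Discussion

Retroactive interference alone can produce an exact power law with exponent below one. On a compact smooth feature space without boundary and with $d\ge n$, it does so generically. No distribution of decay rates has to be postulated. The required variability comes from the quadratic behavior of smooth functions near their optima. Independent valences behave differently because they allow one ideal item to be best in every respect at once. On such a space, this coincidence is destroyed by arbitrarily weak cross-talk.

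The assumptions matter. Items are independent, and valences do not change in time. Theorem 1 does not cover unbounded feature spaces or optima on a boundary. At a corner, all valences can peak together in a stable way, and other exponents occur [10]. Theorem 2 does allow boundaries and corners, but it gives only bounds. We do not know whether its exponent is optimal for non-integer $d$. Finally, the power law is asymptotic, and near the independent model it may set in very late.

## Methods

### Notation and standard tools

In valence space we use the coordinates
$$w=(z_1-z_n,\dots,z_k-z_n)\in\mathbb R^k,\qquad h=z_n,$$
and write $z=(w,h)$. Increasing $h$ at fixed $w$ raises all valences equally. For an item $x$, the symbols $w(x),h(x),U(x)$ refer to $v(x)$. The simplex of weights is $\Delta=\{\lambda\in\mathbb R^n:\lambda_i\ge0,\ \sum\lambda_i=1\}$. Lebesgue measure is written $|\cdot|$, and $\kappa_m$ is the volume of the unit ball in $\mathbb R^m$. Positive constants $c,C$ may change from line to line.

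We use the theorems of Sard and Rademacher, the parametric transversality theorem [22], and the following two facts.

- *Stationary phase* [21, Section 7.7]. Let $\Phi(y,p)$ be smooth and real, with $y\in\mathbb R^N$. Suppose that at some point $\partial_y\Phi=0$ and $\partial_y^2\Phi$ is invertible. For smooth $\chi$ supported close enough to that point, $\int e^{iL\Phi}\chi\,dy=O(L^{-N/2})$, uniformly in $p$. If instead $\partial_y\Phi\ne0$ there, the integral decays faster than any power of $L$.
- *Morse lemma with parameters.* Suppose that a smooth function $h(w,q)$ has a nondegenerate local maximum in $q$ at some point. Then a smooth local change of $q$, depending on $w$, brings it to the form $\phi_0(w)-|q|^2$.

### From hazards to retention

Put $G(u)=\nu\{U\le u\}$. By Fubini's theorem, for $t\ge1$,
$$R(t)=\int_0^1t(1-u)^{t-1}G(u)\,du,$$
$$R(t)-R(t+1)=\int_0^1\big((t+1)u-1\big)(1-u)^{t-1}G(u)\,du.$$
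Substitute $u=y/t$. A bound $G(u)\le Cu^\alpha$ gives $R(t)\le C't^{-\alpha}$. If $G(u)\sim c_*u^\alpha$ as $u\to0$, dominated convergence gives
$$R(t)\sim c_*\Gamma(1+\alpha)t^{-\alpha},\qquad R(t)-R(t+1)\sim\alpha c_*\Gamma(1+\alpha)t^{-1-\alpha}.\tag{10}$$

### Regular maps

For a nonempty set $I\subset\{1,\dots,n\}$, let $v_I=(v_i)_{i\in I}$, and let $J_I$ be its differential. We write $J$ when $I$ is the full set. A smooth map $v$ is **regular** if it satisfies two conditions.

- **(R1)** For every $I$, every nonzero $\lambda\in\mathbb R^I$ and every critical point of $\lambda\cdot v_I$, the Hessian $H$ of $\lambda\cdot v_I$ at that point satisfies $\ker H\cap\ker J_I=\{0\}$.
- **(R2)** The function $v_1$ has a unique global maximum point, and $J$ has rank $\min(d,k)$ there.

**Lemma 1.** *Regularity is an open condition in the $C^2$ topology. For every smooth $f$, the map $f+Ax$ is regular for almost every $A$.*

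*Proof.* Since $H$ is symmetric, (R1) says that
$$(\dot x,\dot\lambda)\mapsto H\dot x+J_I^{\mathsf T}\dot\lambda\quad\text{maps onto }T_x^*M.\tag{11}$$
Equivalently, the map $(x,\lambda)\mapsto d(\lambda\cdot v_I)(x)$ is transverse to the zero section of $T^*M$. For $\lambda\ne0$, varying $A$ changes this covector arbitrarily. Parametric transversality therefore gives (R1) for almost every $A$.

The function $a\mapsto\max_M(f_1(x)+a\cdot x)$ is convex, and every maximizer is a subgradient. So the maximizer is unique for almost every first row of $A$. At that point $dv_1=0$, while the other rows make $dv_2,\dots,dv_n$ arbitrary. This gives (R2) for almost every $A$.

Condition (R1) is open by compactness of $M\times\{|\lambda|=1\}$. Taking $I=\{1\}$ shows that the maximum of $v_1$ is nondegenerate. Under small perturbations it therefore remains unique and moves continuously. The rank of $J$ there cannot drop, and it cannot exceed $\min(d,k)$. ∎

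## Appendix A. A Fourier Bound on Long-Lived Memories

A long-lived memory has an almost empty orthant above it. Much probability next to an empty orthant forces the distribution to have high-frequency content. We detect this with an oscillating test function whose negative part lies inside the orthant.

Fix an integer $p>d+n$. Choose a real $\psi\in C_c^\infty(\mathbb R^n)$ such that

- $\psi\ge1$ on $[-1,1]^n$;
- $\psi\ge0$ outside $(2,3)^n$;
- all moments of $\psi$ of order less than $p$ vanish.

To construct it, start with a nonnegative bump that is at least one on $[-1,1]^n$. Subtract $\chi P$, where $\chi$ is a nonnegative bump supported in $(2,3)^n$ and $P$ is a polynomial of degree less than $p$. The moments can be matched because the Gram matrix of the monomials with weight $\chi$ is invertible.

We have $|\hat\psi(\xi)|\le C\min(|\xi|^p,|\xi|^{-p})$. Define
$$\mathcal E(s)=s^{n-d}\int|\hat\psi(s\xi)|^2\,|\hat\nu(\xi)|^2\,d\xi.$$

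**Lemma 2.** *Let $\nu$ be a compactly supported probability measure on $\mathbb R^n$, and let $d>k$ be real. Let $W\subset\mathbb R^k$ be a bounded Borel set. For $u>0$, put $s=u^{2/(d+k)}$, and let $V$ be the volume of the $2s$-neighborhood of $W$ in the maximum norm. Then*
$$\nu\{U\le u,\ w\in W\}\le Cu^\alpha\Big(V+\sqrt{V\,\mathcal E(s)}\Big),\tag{12}$$
*where $C$ depends only on $n$ and $d$.*

*Proof.* Let $E$ be the part of $\operatorname{supp}\nu$ on which $U\le u$ and $w\in W$. Tile $\mathbb R^n$ by the cubes $Q_j=s(j+[0,1)^n)$, $j\in\mathbb Z^n$. Group them into diagonals, each consisting of the cubes with a given value of $w(j)\in\mathbb Z^k$. If a diagonal meets $E$, then $s\,w(j)$ lies within distance $s$ of $W$. So the number $\mathcal N$ of such diagonals is at most $Vs^{-k}$.

In each of them, select the lowest cube $Q_j$ that meets $E$. Every point of the orthant $O_j=s(j+[1,\infty)^n)$ dominates every point of $Q_j$. Since $Q_j$ meets $E$, we get $\nu(O_j)\le u$. All higher cubes of the diagonal lie in $O_j$. Hence, summing over the selected cubes,
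$$\nu(E)\le\sum_j\nu(Q_j)+\mathcal Nu.$$

Put $g(y)=\int\psi((z-y)/s)\,d\nu(z)$. For $y\in Q_j$, the integrand is at least one on $Q_j$ and is negative only inside $O_j$. Therefore
$$\nu(Q_j)\le g(y)+\|\psi\|_\infty u\qquad(y\in Q_j).$$
Average over $y\in Q_j$, sum over the selected cubes, and apply the Cauchy–Schwarz inequality:
$$\nu(E)\le C\mathcal Nu+(\mathcal Ns^{-n})^{1/2}\|g\|_2.$$
By Plancherel's theorem, $\|g\|_2^2=Cs^{n+d}\mathcal E(s)$. Finally, $us^{-k}=s^{(d-k)/2}=u^\alpha$, which gives (12). ∎

**Proof of Theorem 2.** Among any $t+1$ items, at least one is dominated by none of the others. By symmetry, $R(t)\ge1/(t+1)$.

For the upper bound, average over $A$ first. The contribution of $f$ is a phase factor of modulus one, so
$$\mathbb E_A|\hat\nu(\xi)|^2\le\iint e^{-\sigma^2|\xi|^2|x-x'|^2/2}\,d\mu(x)\,d\mu(x')\le CK(\sigma|\xi|)^{-d}.$$
The last step follows from (7) and the identity $e^{-a^2/2}=\int_a^\infty ye^{-y^2/2}\,dy$. Consequently, for all $s$,
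$$\mathbb E_A\,\mathcal E(s)\le C\int|\hat\psi(\xi)|^2|\xi|^{-d}\,d\xi<\infty.$$

Apply Lemma 2 with $W=w(\operatorname{supp}\nu)$. For $u\le1$ we have $V\le C(1+\|A\|)^k$, which has finite mean. The Cauchy–Schwarz inequality gives $\mathbb E_AG(u)\le Cu^\alpha$, and hence (8).

By Markov's inequality and the Borel–Cantelli lemma, almost surely $R(2^j)\le j^22^{-j\alpha}$ for all large $j$. Since $R$ is nonincreasing, the almost sure bound follows.

For sharpness, take the uniform distribution on $S^d$ and $f=0$. By Theorem 1, whose proof does not use Theorem 2, $t^\alpha R(t)$ has a positive limit almost surely. Fatou's lemma then gives $\liminf t^\alpha\,\mathbb E_AR(t)>0$. ∎

## Appendix B. Derivation of the Exact Retention Law

Let $v$ be regular. In Steps 1–4 we assume $d\ge n$, so that $m\ge1$.

### Step 1. Small sets of values of $w$ hold few long-lived memories

Let $\nu_0$ be the image under $v$ of the normalized volume on $M$. We claim that
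$$\int_{L\le|\xi|\le2L}|\hat\nu_0(\xi)|^2\,d\xi\le CL^{n-d}\qquad(L>0).\tag{13}$$
This is trivial for $L\le1$. For $L\ge1$, put $\xi=L\lambda$ and take a fine partition of unity on $M\times\{1\le|\lambda|\le2\}$. By the triangle inequality in $L^2(d\lambda)$, it suffices to show in local coordinates that
$$\int\Big|\int e^{iL\lambda\cdot v(y)}\chi(y,\lambda)\,dy\Big|^2d\lambda=O(L^{-d})$$
for smooth $\chi$ supported close to any given point $(x_0,\lambda_0)$.

If $x_0$ is not critical for $\lambda_0\cdot v$, the inner integral decays rapidly. Otherwise, expand the square. This gives an oscillatory integral in $(\tau,y,\lambda)$, localized near $(0,x_0,\lambda_0)$, with phase
$$\Phi=\lambda\cdot\big(v(y+\tau)-v(y)\big).$$
That point is critical for $\Phi$. The matrix of mixed derivatives $\partial_\tau\partial_{(y,\lambda)}\Phi$ there is $(H\ \ J^{\mathsf T})$, which has rank $d$ by (11). Choose $d$ of the coordinates $(y,\lambda)$ whose columns form an invertible matrix $B$. Since $\Phi$ vanishes identically on $\tau=0$, its Hessian in $\tau$ and the chosen coordinates is
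$$\begin{pmatrix}H&B\\B^{\mathsf T}&0\end{pmatrix},$$
which is invertible. Stationary phase in these $2d$ variables gives $O(L^{-d})$, uniformly in the others. This proves (13).

Summing (13) over $L=2^j/s$, $j\in\mathbb Z$, shows that for $\nu_0$,
$$\mathcal E(s)\le C\sum_j2^{-2p|j|+j(n-d)}\le C.$$
We have $c\nu_0\le\nu\le C\nu_0$, so the two measures have comparable hazards. Applying Lemma 2 to $\nu_0$, we obtain $G(u)\le Cu^\alpha$ and, for every compact $W$,
$$\limsup_{u\to0}\,u^{-\alpha}\nu\{U\le u,\ w\in W\}\le C\big(|W|+|W|^{1/2}\big).\tag{14}$$

### Step 2. The front outside a compact null set

With the convention $w_n=0$, define
$$\phi(w)=\max_{x\in M}\min_i\,(v_i(x)-w_i).$$
This function is Lipschitz, and we call its graph the *front*. Every item has $h\le\phi(w)$. The region $\{h\le\phi(w)\}$ is preserved when any valence is lowered. Since $\mu$ has full support, $U(w,h)>0$ exactly when $h<\phi(w)$. The function $U$ is lower semicontinuous. So, by compactness, the depth $\phi(w)-h$ tends to zero uniformly over items with $U\le u$, as $u\to0$.

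If $v(x)$ lies on the front, no tangent direction at $x$ increases all valences to first order. By the separation theorem, $d(\lambda\cdot v)(x)=0$ for some $\lambda\in\Delta$. Consider
$$\Sigma_I=\Big\{(x,\lambda)\in M\times\mathbb R^I:\ \sum\lambda_i=1,\ \ d(\lambda\cdot v_I)(x)=0\Big\}.$$
On this set $J_I^{\mathsf T}\lambda=0$, so (11) remains onto when restricted to $\sum\dot\lambda_i=0$. Hence $\Sigma_I$ is a smooth manifold of dimension $|I|-1$. Write $\Sigma$ for the case of the full index set, which has dimension $k$.

Call $(x,\lambda)\in\Sigma$ with $\lambda\in\Delta$ *bad* if some $\lambda_i$ vanishes, or if it is a critical point of $w:\Sigma\to\mathbb R^k$. Let $Z$ be the set of values $w(x)$ at bad points. This set is compact. It also has measure zero. Indeed, bad points of the first kind lie in manifolds $\Sigma_I$ of dimension less than $k$, and Sard's theorem applies to those of the second kind.

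Fix $w_0\notin Z$, and suppose that $v(x)=(w_0,\phi(w_0))$. Choose $\lambda\in\Delta$ with $(x,\lambda)\in\Sigma$. This point is not bad, so $w$ is a submersion at $x$. Take local coordinates $(w,q)\in\mathbb R^k\times\mathbb R^m$ on $M$. In these coordinates,
$$\lambda\cdot v=h(w,q)+\sum_{i\le k}\lambda_iw_i.$$
Thus $\Sigma$ is given by $\partial_qh=0$ and $\lambda_i=-\partial_{w_i}h$ for $i\le k$. Linearizing these equations shows that $dw$ is injective on the tangent space of $\Sigma$ exactly when $\partial_q^2h$ is invertible. Since $h\le\phi(w)$, the point $x$ is therefore a nondegenerate maximum of $h$ in $q$, and the Morse lemma applies.

In particular, the preimages of $(w_0,\phi(w_0))$ are isolated. There are finitely many of them, possibly none. They have disjoint charts $B\times\{|q|<\delta\}$, where $B$ is a ball around $w_0$, in which
$$h=\phi_j(w)-|q|^2,\qquad d\mu=\rho_j(w,q)\,dw\,dq.\tag{15}$$
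Here $\phi_j\le\phi$ is smooth, and $\rho_j$ is continuous and bounded between positive constants. After shrinking $B$, the weights $\lambda_i=-\partial_i\phi_j$ for $i\le k$, and $\lambda_n=1-\sum_{i\le k}\lambda_i$, are bounded below on $B$ by some $\lambda_*>0$.

By compactness, the point $(w_0,\phi(w_0))$ has an open neighborhood $O$ whose preimage lies in these charts. Choose a ball $B'$ around $w_0$, with closure in $B$, such that the front over this closure lies in $O$. For small $u$, all items with $w\in B'$ and $U\le u$ lie in the charts.

### Step 3. The hazard near the front

Let $w\in B'$. In any one chart, the item $(w,q)$ is dominated by all items $(w',q')$ with $|q'|<|q|/2$ and $|w'-w|<c|q|^2$, provided $c$ is small. Hence, uniformly,
$$U\ge c|q|^{m+2k}=c|q|^{d+k}.\tag{16}$$

Call chart $j$ *active* at $w$ if $\phi_j(w)=\phi(w)$, and put
$$b(w)=\kappa_m\sum_{j\text{ active}}\rho_j(w,0).$$
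This does not depend on the choice of charts. It is the coefficient of $s^{m/2}$ in the mass, per unit of $w$, lying within depth $s$ of the front.

Suppose that $b(w)>0$ and that $\phi$ is differentiable at $w$. Every active $\phi_j$ touches $\phi$ from below, so it has the same gradient. The active charts therefore share one weight vector $\lambda=\lambda(w)$.

Let $z=(w,\phi(w)-s)$, and write the points that dominate it as $z+s\zeta$, with $\zeta\succ0$. For bounded $\zeta$, the depth of $z+s\zeta$ is
$$s(1-\lambda\cdot\zeta)+o(s).$$
For small $s$, this is negative on the whole slice $\zeta\succ0$, $\sum\zeta_i=2/\lambda_*$. The region below the front is preserved by lowering valences, so no item lies beyond this slice. Thus *all items that dominate $z$ have valences within $O(s)$ of $z$*. For small $s$, they lie in active charts.

In an active chart, substitute $w'=w+s\omega$ and $q'=\sqrt s\,\eta$. The dominating items have bounded $(\omega,\eta)$. As $s\to0$, their vector $\zeta$ converges to the solution of
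$$\zeta_i-\zeta_n=\omega_i\quad(i\le k),\qquad\lambda\cdot\zeta=1-|\eta|^2.$$
Let $\Omega$ be the set of $(\omega,\eta)$ for which this solution is positive. It has a boundary of measure zero, so the indicator of the rescaled dominating region converges almost everywhere to that of $\Omega$.

The linear map $\zeta\mapsto(\omega,\lambda\cdot\zeta)$ preserves volume, and the simplex $\{\zeta\succ0,\ \lambda\cdot\zeta<r\}$ has volume $r^n/(n!\prod\lambda_i)$. Differentiating in $r$ gives the volumes of the sections of $\Omega$. Therefore
$$|\Omega|=\int_{|\eta|<1}\frac{(1-|\eta|^2)^k}{k!\prod\lambda_i}\,d\eta=\frac{\kappa_m\gamma}{\prod\lambda_i},\qquad\gamma=\frac{\Gamma(1+m/2)}{\Gamma(n+m/2)}.$$
Summing over the active charts, we obtain
$$U(w,\phi(w)-s)\sim\Lambda(w)\,s^{(d+k)/2},\qquad\Lambda(w)=\frac{\gamma\,b(w)}{\prod_i\lambda_i(w)}.$$

### Step 4. Integration along the front

For small $u$, the $w$-marginal of $u^{-\alpha}\nu$ restricted to $\{U\le u\}$ has, on $B'$, the density
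$$g_u(w)=u^{-\alpha}\sum_j\int\mathbf 1\big\{U(w,\phi_j(w)-|q|^2)\le u\big\}\,\rho_j(w,q)\,dq.$$
By (16), $g_u$ is bounded uniformly in $u$ and $w$. For fixed $w$, inactive charts contribute nothing once $u$ is small. In an active chart, Step 3 shows that the relevant $q$ form a ball of radius asymptotic to $(u/\Lambda)^{1/(d+k)}$. Since $\phi$ is differentiable almost everywhere,
$$g_u\to g:=b\,\Lambda^{-\alpha}\quad\text{almost everywhere on }B',$$
with $g=0$ where $b=0$. By dominated convergence, this also holds in $L^1(B')$.

The set $w(M)$, with an open neighborhood of $Z$ removed, is covered by finitely many balls $B'$. By (14), the contribution of the neighborhood becomes arbitrarily small as it shrinks to $Z$. Thus the marginals converge in total variation to $g\,dw$ on all of $\mathbb R^k$. In particular, $u^{-\alpha}G(u)\to\int g\,dw$, and this limit is finite by Step 1. Now (10) gives the asymptotics of $R$ and $F$, with
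$$C_*=\Gamma(1+\alpha)\left(\frac{\Gamma(n+m/2)}{\Gamma(1+m/2)}\right)^{\!\alpha}\int_{\{b>0\}}b(w)^{1-\alpha}\prod_{i=1}^n\lambda_i(w)^\alpha\,dw,\tag{17}$$
provided this constant is positive.

### Step 5. Positivity of the constant, and the case $d<n$

By (R1) and (R2), for $\lambda$ near $e_1=(1,0,\dots,0)$ the function $\lambda\cdot v$ has a unique global maximum point $x(\lambda)$. This point is nondegenerate and depends smoothly on $\lambda$. If $\lambda\in\Delta$, no item dominates it. At $\lambda=e_1$, for variations with $\sum\dot\lambda_i=0$,
$$\dot x=-H^{-1}J^{\mathsf T}\dot\lambda,$$
where $H$ is negative definite and $J^{\mathsf T}e_1=0$.

Suppose that $d\le k$. By (R2), the map $\dot\lambda\mapsto\dot x$ is onto. So the points $x(\lambda)$, with $\lambda$ in the interior of $\Delta$ near $e_1$, contain an open subset of $M$. These items are never erased, which proves Theorem 1(b).

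Suppose that $d>k$. If $dw(\dot x)=0$, then $J\dot x$ is a multiple of $(1,\dots,1)$. Hence
$$0=\dot\lambda\cdot J\dot x=-(J^{\mathsf T}\dot\lambda)\cdot H^{-1}J^{\mathsf T}\dot\lambda,$$
so $J^{\mathsf T}\dot\lambda=0$. Since $J$ has rank $k$, the vector $\dot\lambda$ is a multiple of $e_1$, and is therefore zero. Thus $\lambda\mapsto w(x(\lambda))$ is a local diffeomorphism at $e_1$. The front is then attained by items over an open set of $w$. Almost everywhere on that set, $b>0$ and all $\lambda_i>0$. Hence $C_*>0$. ∎

## Appendix C. The Number of Memories and the Items That Erase Them

### The law of large numbers in Theorem 1(a)

We first show that
$$(\nu\otimes\nu)\big\{U(z)\le u,\ U(z')\le u,\ \text{some item dominates both}\big\}=o(u^{2\alpha}).\tag{18}$$
Fix $\delta>0$. Consider the points with $U\le u$ that are dominated by an item whose $w$-coordinate differs from theirs by more than $\delta$. By Step 3, for almost every fixed $w$ there are no such points once $u$ is small. The dominated convergence argument of Step 4 shows that their total mass is $o(u^\alpha)$. All remaining pairs in (18) have $|w-w'|\le2\delta$. Their mass, divided by $u^{2\alpha}$, has upper limit at most
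$$\iint_{|w-w'|\le2\delta}g(w)g(w')\,dw\,dw'.$$
Letting $\delta\to0$ proves (18).

Now fix $L$ and put $u=L/T$. For $0\le a<T$, let $S_a$ indicate that the item of age $a$ is still stored at time $T$ and has hazard at most $u$. Put $N_L=\sum_aS_a$. Since $G(y)\le Cy^\alpha$ and $\alpha<1$,
$$0\le\mathbb E\big(N(T)-N_L\big)\le\int_{\{U>u\}}\frac{d\nu}U\le C\,(T/L)^{1-\alpha}.\tag{19}$$

Take ages $a>a'$, with valences $z,z'$ of hazard at most $u$. If no item dominates both, the conditional probability that both survive is at most
$$(1-U(z))^{a-a'-1}\big(1-U(z)-U(z')\big)^{a'}\le\frac{(1-U(z))^a(1-U(z'))^{a'}}{1-u}.$$
Together with (18), this gives, uniformly in $a$ and $a'$,
$$\mathbb E\,S_aS_{a'}\le\frac{\mathbb ES_a\,\mathbb ES_{a'}}{1-u}+o(T^{-2\alpha}).$$
We already know that $\mathbb EN(T)\sim C_*T^{1-\alpha}/(1-\alpha)$. Summing over pairs therefore yields $\operatorname{Var}N_L=o(T^{2-2\alpha})$. Combining this with (19), and letting $T\to\infty$ and then $L\to\infty$, proves convergence in $L^1$. This completes the proof of Theorem 1. ∎

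### Proof of Theorem 3

By Lemma 1 we may assume that $v$ is regular. The set $\mathcal P$ lies in the projection of the $k$-dimensional manifold $\Sigma$, so its Hausdorff dimension is at most $k$. Also $G(0)=0$, so $X^*$ exists almost surely.

We next show that, for almost every $A$, at most one chart is active at almost every $w$. Regard $\phi$ as a function of $(w,A)$. It is Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, put $\lambda_i=-\partial_{w_i}\phi$ for $i\le k$, and $\lambda_n=1-\sum_{i\le k}\lambda_i$. Suppose that $v(x)=(w,\phi(w,A))$. Replacing $A$ by $A+\varepsilon E$ moves the valences of $x$ by $\varepsilon Ex$. Thus, for either sign of $\varepsilon$,
$$\phi\big(w+\varepsilon\,w(Ex),\ A+\varepsilon E\big)\ge\phi(w,A)+\varepsilon(Ex)_n.$$
Differentiating at $\varepsilon=0$ gives $\partial_A\phi\cdot E=\lambda\cdot Ex$ for every matrix $E$. Since $\lambda\ne0$, this determines $x$. The claim follows from Fubini's theorem.

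Given survival for $t$ steps, $X$ has distribution $(1-U)^t\mu/R(t)$. Given $X$, the item $X^*$ has distribution $\mu$ conditioned on dominating $X$.

Split $w(M)\setminus Z$ into countably many disjoint Borel sets, each contained in a ball $B'$. Over each of them, items outside the charts (15) have hazard bounded below and contribute exponentially little. In the charts, substitute $q=t^{-\beta}y$. Since $m\beta=\alpha$, the measure $t^\alpha(1-U)^t\mu$ has density $(1-U)^t\rho_j$ in the variables $(w,y)$. By (16), this density is at most $Ce^{-c|y|^{d+k}}$. It tends to zero in inactive charts. By Step 3, in the active chart it tends to
$$\rho_j(w,0)\,e^{-\Lambda(w)|y|^{d+k}}.$$
The total mass of these limits is $\Gamma(1+\alpha)\int g\,dw=C_*$, which equals $\lim t^\alpha R(t)$. No mass is lost, so the conditional distribution of $(w,y)$ converges in total variation.

The point $(w,0)$ of the active chart belongs to $\mathcal P$ and lies at distance $O(|q|)$ from $X$. This proves the tightness of $t^\beta\operatorname{dist}(X,\mathcal P)$.

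Finally, apply Step 3 with $s=|q|^2$. The item $X^*$ lies in the same chart as $X$, with coordinates $(w+|q|^2\omega,\ |q|\eta)$, and $(\omega,\eta)$ is asymptotically uniform on $\Omega$. Let $D_w$ be the differential in $q$, at $(w,0)$, of the parametrization of $M$. It is injective, and
$$t^\beta|X^*-X|\ \Longrightarrow\ \big|D_w(|y|\eta-y)\big|.$$
In the limit, $y\ne0$ and $|\eta|<1$ almost surely. The limiting variable is therefore finite and strictly positive. ∎
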